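# Deep Markov models with physical constraints are near-optimal for every reversible process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most accurate rank-$d$ model of a reversible Markov process is its spectral truncation, which can assign negative probabilities. A reversible deep Markov state model is a true stochastic model, but the accuracy lost by this constraint has been unknown. We prove that the constraint costs no additional states and at most a polynomial factor in the lag time. For every reversible continuous-time Markov process, a $d$-state model reaches error $\delta$ at lag time $\mathrm{poly}(d)\,t_{d+1}\log(2/\delta)$, where $t_{d+1}$ is the first unresolved timescale. No rank-$d$ model can do so before $t_{d+1}\log(1/\delta)$. We assume no metastability, no separation of timescales and no regularity. If the process is ergodic with a bounded transition density, the loss vanishes entirely: beyond a lag time logarithmic in the density bound and in the slowest timescale, the spectral truncation is exactly a $d$-state stochastic model.

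**Keywords:** Markov state model, Koopman model, physical constraints, nonnegative factorization, lag time

## 1 Introduction

Markov state models (MSMs) and Koopman models summarize the long-time behavior of a complex system by a small matrix. For reversible dynamics, the variational principle identifies the best model of a given dimension as the projection onto the slowest eigenfunctions [4, 5], and VAMPnets learn this projection from data [2]. Its error decays exponentially with the lag time. However, its transition density can be negative, which prevents its use for likelihoods, sampling or transition path analysis.

Deep MSMs avoid this problem by combining fuzzy state memberships with nonnegative coefficients [3]. Mardt, Pasquali, Noé and Wu [1] added detailed balance and obtained the reversible deep MSM (RevDMSM). Their universal approximation theorem uses sign-changing eigenfunctions as memberships, so it does not cover this model. In their experiments the RevDMSM gave lower eigenvalues and step-like eigenfunctions, which they attributed to the constraints. This leaves open how much accuracy a $d$-state model must give up in order to be physically valid.

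Several lines of work bear on this question. For crisp states, the error is governed by the projection error of the eigenfunctions [6], and it need not decay exponentially with the lag time (Section 4). PCCA+ looks for nonnegative memberships in the slow eigenspace [7], but its coarse-grained matrix can have negative entries. Raddi and Voelz use the freedom of basis to build admissible transition matrices with the unconstrained spectrum [13]. Projected Markov models are approximated by hidden Markov models when the dynamics are metastable [8], and statistical work on soft state aggregation takes a nonnegative factorization as a hypothesis [9].

Rigorous stochastic reductions are known for weak noise [10] and for almost idempotent classical or quantum channels [12], with an error governed by the strength of the metastability. The closest result for general reversible chains is due to Fornace and Lindsey [11]. Their structure-preserving compression needs no spectral gap and has error of order $1/\tau$ at time $\tau$. It is computable and has small constants, but it does not recover the exponential decay of the unconstrained model. To our knowledge, no earlier result does so for general reversible processes at a fixed number of states.

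The **contributions** of this paper are the following:

1. We prove that for every reversible process the best $d$-state RevDMSM has error between $\lambda_{d+1}$ and $2\lambda_{d+1}^{1/\mathrm{poly}(d)}$. Here $\lambda_{d+1}$ is the error of the best unconstrained model.
2. We prove that, for ergodic processes with a bounded transition density, the best unconstrained model is itself a $d$-state RevDMSM beyond an explicit lag time.
3. We deduce error bounds that hold for all times, and a universal approximation theorem for the fully constrained model of [1] with off-equilibrium data.
4. We show by examples that fuzzy memberships are necessary, and that neither the dependence on $d$ nor the boundedness assumption in item 2 can be removed.

## 2 Theory

### 2.1 Markov processes and spectral decomposition

Let $(\Omega,\mu)$ be a standard probability space. A *reversible process* is a strongly continuous semigroup $P_t=e^{-tA}$ of self-adjoint Markov operators on $L^2(\mu)$. These are the Koopman operators of the dynamics. Norms and inner products refer to $L^2(\mu)$, and $a\otimes b$ is the operator $h\mapsto a\langle b,h\rangle$.

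Let $0=\kappa_1\le\kappa_2\le\cdots$ be the min-max values of $A$. The implied timescales are $t_i=1/\kappa_i$, and $\lambda_i(\tau)=e^{-\tau/t_i}$. We fix $d$ with $0<t_{d+1}<\infty$. The spectrum of $A$ below $\kappa_{d+1}$ consists of at most $d$ eigenvalues, with orthonormal eigenfunctions $\varphi_1=1,\varphi_2,\dots$. By the min-max principle, every operator $\hat P$ of rank at most $d$ satisfies
$$\|P_\tau-\hat P\|\ge\lambda_{d+1}(\tau),\tag{1}$$
and spectral truncation attains this bound.

### 2.2 Reversible deep MSM

A RevDMSM [1] has the transition density
$$\hat p(x,y)=\boldsymbol\chi(x)^T\mathbf S\,\boldsymbol\chi(y)\,\mu(y),\tag{2}$$
subject to three constraints:

1. **Memberships:** $\chi_i\ge0$ and $\sum_i\chi_i=1$.
2. **Reversibility and stochasticity:** $\mathbf S$ is symmetric with nonnegative entries.
3. **Normalization:** $\mathbf S\boldsymbol\pi=\mathbf 1$, where $\pi_i=\int\chi_i\,d\mu$.

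Its operator is $\hat P=\sum_{ij}S_{ij}\,\chi_i\otimes\chi_j$. Its transition matrix $\mathbf K=\mathbf S\boldsymbol\Sigma$, with $\Sigma_{ij}=\langle\chi_i,\chi_j\rangle$, is stochastic. As in the approximation results of [1], the memberships may be arbitrary measurable functions.

All our models arise in the following way. Call
$$H=\sum_i\chi_i\otimes\psi_i/\pi_i\tag{3}$$
*balanced* if $(\chi_i)$ and $(\psi_i)$ are nonnegative partitions of unity with $\int\chi_i\,d\mu=\int\psi_i\,d\mu=\pi_i>0$. Then $\|H\|\le1$. For every $s\ge0$, the operator $HP_sH^*$ is a RevDMSM with memberships $\boldsymbol\chi$ and
$$S_{ij}=\langle\psi_i,P_s\psi_j\rangle/(\pi_i\pi_j).$$
Any sum $\sum_i a_i\otimes b_i$ with nonzero factors $a_i,b_i\ge0$ can be written as in (3), with $\chi_i=a_i\int b_i$ and $\psi_i=b_i\int a_i$. It is balanced exactly when $H1=H^*1=1$.

## 3 Reversible deep MSMs are near-optimal approximators for reversible Markov processes

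Throughout, $C$ denotes an absolute constant whose value may change. Let $\mathrm{err}_d(\tau)$ be the infimum of $\|P_\tau-\hat P\|$ over RevDMSMs with at most $d$ states. The proofs are in the Appendix.

**Theorem 1.** *For every reversible process and every $0<\delta\le1$, there are memberships $\boldsymbol\chi$ with at most $d$ states that have the following property. For every*
$$\tau\ge C\,d^{24}\,t_{d+1}\log(2d/\delta),$$
*some RevDMSM with these memberships satisfies $\|P_\tau-\hat P\|\le\delta$. Consequently, for all $\tau>0$,*
$$\lambda_{d+1}(\tau)\ \le\ \mathrm{err}_d(\tau)\ \le\ 2\,\lambda_{d+1}(\tau)^{1/(Cd^{25})}.\tag{4}$$

The bound does not depend on the dimension of $\Omega$, on the equilibrium weights or on $t_2,\dots,t_d$. In particular, no gap between $t_d$ and $t_{d+1}$ is needed.

Under a mild further assumption, the constraints eventually cost nothing.

**Theorem 2.** *Suppose that $t_2<\infty$ and that the transition density relative to $\mu$ at time $t_{d+1}$ is bounded by $M$. Then there are memberships $\chi_1,\dots,\chi_d$ that span the same space as $\varphi_1,\dots,\varphi_d$ and have the following property. For every*
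$$\tau\ge C\,d^{25}\,t_{d+1}\log\big(2M\,t_2/t_{d+1}\big),$$
*there is a matrix $\mathbf S(\tau)$ satisfying the constraints of Section 2.2 with*
$$\sum_{i=1}^d\lambda_i(\tau)\,\varphi_i(x)\varphi_i(y)=\boldsymbol\chi(x)^T\mathbf S(\tau)\boldsymbol\chi(y).$$

This model attains equality in (1), and it attains the upper bound $\sum_{i\le d}\lambda_i^2$ on the VAMP-E score in [1, Proposition 2]. Its stochastic matrix satisfies $P_\tau\chi_j=\sum_i\chi_iK_{ij}(\tau)$. It therefore has the exact eigenvalues and obeys the Chapman–Kolmogorov equation exactly. The hypotheses hold for every finite irreducible reversible chain, with $M=1/\min_x\mu(x)$.

Since the accuracy enters Theorem 1 logarithmically, very slow processes can be resolved at little extra cost.

**Corollary 3.** *Suppose that $t_2<\infty$ and $\tau\ge Cd^{24}t_{d+1}\log\big(2d\,t_2/(\delta t_{d+1})\big)$. Then some RevDMSM with at most $d$ states satisfies*
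$$\sup_{k\ge1}\|\hat P^k-P_{k\tau}\|\le\delta,\qquad(1-\delta)(I-P_\tau)\le I-\hat P\le(1+\delta)(I-P_\tau),$$
*the latter in the sense of quadratic forms.*

For off-equilibrium data with end-point distribution $\rho_1$, the model of [1] represents $\mu$ as $(\boldsymbol\chi^T\mathbf u)\rho_1$ with $\mathbf u\ge0$. One more state accommodates this.

**Corollary 4.** *If $d\mu/d\rho_1$ is bounded, then the first assertion of Theorem 1 holds with at most $d+1$ states and with $\mu=(\boldsymbol\chi^T\mathbf u)\rho_1$ for some $\mathbf u\ge0$. The lag time does not depend on $\rho_1$.*

**Outline of the proof.** We first find at most $d$ disjoint cores on which slowly varying positive functions are nearly proportional to one another. Let $E$ be the associated projection. Inserting $E$ in the middle of $P_{2\sigma}$ changes every transition probability by a small *relative* amount, up to an exponentially small remainder.

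We then cancel this error exactly on the slow eigenspace, by two triangular corrections in the eigenbasis. This is the main step. Each correction can be written as a sum of words in the error operator and the forward semigroup, all of the same total duration. Such words are dominated by the semigroup itself, so the corrected factors remain almost nonnegative. The Cayley–Hamilton theorem bounds the length of the words independently of $\delta$, which is why the lag time is linear in $\log(1/\delta)$.

## 4 Results

**Overview.** Four examples show which features of the theorems are necessary.

**Crisp states converge only algebraically.** Fix $\tau>1$ and put $p=1/\tau$. On $\{-1,0,1\}$, let the chain jump from $\pm1$ to $0$ at rate $p$, and from $0$ to each of $\pm1$ at rate $(1-p)/2$. The eigenvalues of $A$ are $0,p,1$, so $t_3=1$, and $\varphi_2(x)=x/\sqrt{1-p}$. For any partition into two sets, $\varphi_2$ has distance at least $(1+\tau)^{-1/2}$ from the step functions. Every crisp two-state model therefore has error at least $e^{-1}(1+\tau)^{-1/2}$. In the worst case, crisp states need a lag time of order $\delta^{-2}t_3$, whereas fuzzy states need only order $t_3\log(2/\delta)$.

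**The lag time in Theorem 1 must grow with $d$.** On $\{-1,1\}^n$, let each coordinate be resampled at rate one. Put $d=\sum_{k\le n/100}\binom nk\le e^{0.06n}$, so that $t_{d+1}<100/n$. For a RevDMSM, let $\mathbf m_i$ be the mean of $x$ under $\chi_i\mu/\pi_i$. Jensen's inequality, applied to $e^{\mathbf m_i\cdot x}$, gives $|\mathbf m_i|^2\le2\log(1/\pi_i)$. Hence
$$\sum_k\langle x_k,\hat Px_k\rangle=\sum_{ij}\pi_iS_{ij}\pi_j\,\mathbf m_i\cdot\mathbf m_j\le\sum_i\pi_i|\mathbf m_i|^2\le2\log d .$$
The true value at $\tau=1$ is $n/e$. Thus $\mathrm{err}_d(1)>0.2$, although $\tau\ge\frac16t_{d+1}\log d$.

**Exactness needs a polynomial factor in $d$.** Take the unit-rate random walk on a cycle of length $N=d+1$, with $N$ divisible by four. Here $t_{d+1}=1/2$, $M\le N$ and $t_2\le N^2$. At antipodal points, the kernel of the rank-$d$ truncation is at most $N\tau^{N/2}/(N/2)!-e^{-2\tau}$. This is negative for $\tau\le N/20$. The factor $d^{25}$ in Theorem 2 therefore cannot be replaced by $o(d/\log d)$.

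**Exactness can fail for unbounded densities.** For the Ornstein–Uhlenbeck process and $d=2$, the truncated kernel $1+e^{-\tau}xy$ takes negative values at every lag time. Theorem 1 still applies to this process.

## 5 Conclusion

Reversibility and stochasticity can be imposed on a $d$-state model of any reversible process while keeping exponential accuracy in the lag time. For ergodic processes with bounded densities they can be imposed with no loss at all. In that setting, the loss of expressiveness suggested by the experiments in [1] is confined to short lag times.

These are existence results, and they do not guarantee that training finds the models. The constants are far too large to guide a practical choice of lag time, and we have not optimized the powers of $d$. The true overhead in Theorem 1 lies between $\log d$ and $d^{25}$, and determining it remains open.

## 6 Appendix

We choose the unit of time so that $t_{d+1}=1$. For $d=1$ the truncation $1\otimes1$ is already balanced, so we assume $d\ge2$. We write $\mathcal D(h)=\langle h,(I-P_1)h\rangle$ and fix
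$$\epsilon=10^{-6},\qquad\alpha=\frac{\epsilon^2}{20d^2},\qquad\theta=\frac{\epsilon}{100d},\qquad\gamma=\Big(\frac{\alpha\theta}{8d^2}\Big)^2 .$$
Thus $\gamma$ is a constant multiple of $d^{-10}$. Let $U$ be the span of the $\varphi_j$ with $\kappa_j<\gamma$, and let $\Pi$ be the orthogonal projection onto $U$. Operators on $U$ are extended by zero. For all real $s$, let $T_s$ be the operator $e^{-sA}$ on $U$.

The accuracy parameter is $\xi=e^{-\ell}$, where $\ell\ge C_0\log(2d)$. The absolute constant $C_0$ is so large that $\xi$ is below each of the finitely many quantities $cd^{-k}$ with which it is compared.

### 6.1 Regularity in time

The lower bound in (i) below is the continuous-time form of an inequality of Sağlam [14]. Like his proof, ours uses entropy along the Markov bridge; see also [15].

**Lemma 1.** *Let $g,h\ge0$ be unit vectors and $F(t)=\langle g,P_th\rangle$. Then*

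*(i) $F(s)^{t/s}\le F(t)\le F(s)^{s/t}$ for $0<s\le t$;*

*(ii) $\int_0^t\mathcal D\big(\sqrt{P_rh\cdot P_{t-r}g}\big)\,dr\le F(t)\log(1/F(t))$.*

*Proof.* The semigroups $e^{-tA_n}$ with $A_n=n(I-P_{1/n})$ converge strongly to $P_t$, and $A_n\ge I-P_1$ as forms. It suffices to prove the claims for $e^{-tA_n}$, with the form of $A_n$ in place of $\mathcal D$. We may also assume that $g$ and $h$ are bounded above and away from zero.

Fix $t$. Put $u=e^{-rA_n}h$, $v=e^{-(t-r)A_n}g$, $\zeta=\sqrt{uv}$ and $\Theta(r)=\int uv\log(u/v)\,d\mu$. Write $p=u(x)v(y)$ and $q=u(y)v(x)$. Double integrals refer to the symmetric measure $\frac n2\mu(dx)P_{1/n}(x,dy)$. Differentiating and symmetrizing gives
$$\Theta'(r)=2F'(t)-J,\qquad J=\iint(p-q)\log(p/q)\ge0 .$$
Since $-F'(t)=\langle v,A_nu\rangle$ and $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$, we also have
$$0\le\langle\zeta,A_n\zeta\rangle=-F'(t)+\iint(\sqrt p-\sqrt q)^2\le-F'(t)+J/4 .$$
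Hence $-\Theta'/2=J/2-F'(t)$ is at least $|F'(t)|$ and at least $\langle\zeta,A_n\zeta\rangle$.

By Jensen's inequality for the probability density $uv/F(t)$, both $\Theta(0)$ and $-\Theta(t)$ are at most $F(t)\log(1/F(t))$. Integrating over $r$ gives (ii) and $t|F'|\le F\log(1/F)$. The latter says that $t\log(1/F)$ is nondecreasing and $t^{-1}\log(1/F)$ is nonincreasing, which is (i). ∎

### 6.2 Construction of the cores

The next proof combines recursive splitting, as in expander decompositions [16], with a form of outlier removal [17].

**Lemma 2.** *There are at most $d$ orthonormal functions $e_i\ge0$ such that $E=\sum_ie_i\otimes e_i$ satisfies:*

*(a) $\|w-Ew\|\le\epsilon\|w\|$ for all $w\in U$;*

*(b) if $v\ge0$ and $P_1v\le(1+\gamma)v$, then $\|(Ev-(1+\epsilon)v)_+\|\le Cd^3(\|v-\Pi v\|+\xi^3\|v\|)$.*

*Proof.* Let $f=(\sum_{\kappa_j<\gamma}\varphi_j^2)^{1/2}$. Then $f\ge1$, $\|f\|^2\le d$, and $|w|\le\|w\|f$ for $w\in U$. Convexity of the Euclidean norm gives $P_1f\ge e^{-\gamma}f$, so $(I-P_1)f\le\gamma f$. Define
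$$\nu=f^2\mu,\qquad\omega(dx,dy)=f(x)f(y)\,\mu(dx)P_1(x,dy).$$
Both measures have mass at most $d$. Write $\nabla\phi=\phi(y)-\phi(x)$. For bounded $\phi$,
$$\mathcal D(f\phi)=\tfrac12\iint(\nabla\phi)^2d\omega+\int\phi^2f\,(I-P_1)f\,d\mu.\tag{5}$$

*Splitting.* Start from the partition $\{\Omega\}$. As long as possible, split a part into two sets $\Omega',\Omega''$ of $\nu$-measure at least $\alpha$ with $\omega(\Omega'\times\Omega'')\le\alpha/(8d)$.

Suppose that $d$ splits occur, and let $\phi$ be constant on each of the $d+1$ parts. Then $(\nabla\phi)^2\le2\|f\phi\|^2/\alpha$, so (5) gives $\mathcal D(f\phi)\le(\frac14+\gamma)\|f\phi\|^2$ on a space of dimension $d+1$. This contradicts the min-max principle, since $1-e^{-1}>\frac14+\gamma$. We therefore end with at most $d$ parts $\Omega_i$, none of which can be split.

*Concentration.* Suppose that $\iint(\nabla\phi)^2d\omega\le4\gamma d$. We claim that there are numbers $z_i$ with
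$$\nu\big(\Omega_i\cap\{|\phi-z_i|>\theta\}\big)\le2\alpha.\tag{6}$$
By the Cauchy–Schwarz inequality,
$$\int_{\mathbb R}\omega(\{\phi\le z\}\times\{\phi>z\})\,dz=\tfrac12\iint|\nabla\phi|\,d\omega\le d\sqrt\gamma=\frac{\alpha\theta}{8d}.$$
The integrand exceeds $\alpha/(8d)$ at each level $z$ that leaves measure at least $\alpha$ of $\Omega_i$ on both sides. These levels therefore form an interval of length at most $\theta$. So (6) holds with $z_i=\inf\{z:\nu(\Omega_i\cap\{\phi\le z\})\ge\alpha\}$.

*Trimming.* Let $Z$ be the space of functions $w/f+c$ on $\Omega_i$, with $w\in U$ and $c\in\mathbb R$, normed by $L^2(\nu)$. Its dimension is at most $2d$. The set
$$\mathcal B=\{z\in Z:\ \nu(|z|>1)\le3\alpha,\ \|z\|\le\xi^{-3}\}$$
is compact and contains a neighborhood of zero. Choose a basis of $Z$ in $\mathcal B$ with maximal absolute determinant. By Cramer's rule, every element of $\mathcal B$ has coefficients in $[-1,1]$ in this basis.

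Let $B_i\subset\Omega_i$ be the set on which all basis functions have modulus at most one. Then $\nu(\Omega_i\setminus B_i)\le6\alpha d$. By scaling, for $z\in Z$ and $b>0$,
$$\nu(|z|>b)\le3\alpha\quad\Longrightarrow\quad|z|\le2d\,(b+\xi^3\|z\|)\ \text{ on }B_i.\tag{7}$$
Set $e_i=f1_{B_i}/\sqrt{\nu(B_i)}$, omitting null sets, and put $B=\bigcup_iB_i$.

*Proof of (a).* Let $\|w\|=1$ and $\phi=w/f$, so that $|\phi|\le1$. The function $f(I-P_1)f$ has nonnegative integral and is at most $\gamma f^2$. Its negative part therefore has integral at most $\gamma d$. By (5), $\iint(\nabla\phi)^2d\omega\le2\gamma+2\gamma d\le4\gamma d$. Now (6), with $|z_i|\le1$, gives
$$\Big\|w-\sum_iz_if1_{B_i}\Big\|^2\le6\alpha d^2+\theta^2d+8\alpha d\le\epsilon^2 .$$

*Proof of (b).* By adding a constant and passing to the limit, we may assume $v>0$. Let $\phi=\log(v/f)$. Then
$$\iint e^{\nabla\phi}d\omega=\int f^2\,\frac{P_1v}{v}\,d\mu\le(1+\gamma)\|f\|^2,\qquad\omega(\Omega\times\Omega)\ge(1-\gamma)\|f\|^2 .$$
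By symmetry, $\iint(\cosh\nabla\phi-1)\,d\omega\le2\gamma d$, so (6) applies. With $c_i=e^{z_i}$, we get $|v/f-c_i|\le2\theta c_i$ on $\Omega_i$ outside a set of $\nu$-measure $2\alpha$.

Put $\rho=\|v-\Pi v\|$. By Chebyshev's inequality, $|v-\Pi v|/f\le\rho/\sqrt\alpha$ outside a set of $\nu$-measure $\alpha$. Apply (7) to $z=\Pi v/f-c_i$, whose norm is at most $\|v\|+c_i\sqrt d$. Since $\xi^3\sqrt d\le\theta$, we obtain
$$|z|\le2d\,\big(3\theta c_i+\rho/\sqrt\alpha+\xi^3\|v\|\big)\quad\text{on }B_i .$$
With $w=\sum_ic_if1_{B_i}$, this gives $|1_Bv-w|\le\frac\epsilon{10}w+r$, where $r\ge0$ and $\|r\|\le Cd^3(\rho+\xi^3\|v\|)$. Since $E$ preserves positivity and $Ew=w$,
$$Ev\le(1+\tfrac\epsilon{10})w+Er\le(1+\epsilon)(v+r)+Er.\qquad∎$$

### 6.3 Relative accuracy of the projection

For an operator $Y$ and $t>0$, let $[Y]_t$ be the least $\beta$ such that
$$|\langle g,Yh\rangle|\le\beta\big(\langle g,P_th\rangle+\xi\|g\|\|h\|\big)\qquad\text{for all }g,h\ge0 .$$
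This is a norm, and $[Y^*]_t=[Y]_t$. It obeys three rules:
$$[T_t]_t\le1\ \text{ for }t\ge\ell/\gamma,\qquad[P_rYP_s]_{r+t+s}\le[Y]_t\ \text{ for }r,s\ge0,\qquad[Y_1Y_2]_{s+t}\le5[Y_1]_s[Y_2]_t.\tag{8}$$
The first two are immediate. For the third, suppose that $[Y]_t\le1$ and $h\ge0$. Testing against $(\pm Yh-P_th)_+$ shows that
$$|Yh|\le P_th+r,\qquad\|r\|\le\sqrt2\,\xi\|h\|.\tag{9}$$
Apply this to $Y_2h$ and to $Y_1^*g$, and take the inner product.

**Lemma 3.** *Let $X=\Pi E\Pi-\Pi$ and $\sigma=32d^2\ell/(\epsilon^3\gamma)$. Then $\|X\|\le\epsilon$ and $[T_\sigma XT_\sigma]_{2\sigma}\le4\epsilon$.*

*Proof.* The first claim follows from Lemma 2(a). For the second, take unit vectors $g,h\ge0$. For $|s|\le\sigma/2$, put
$$u=P_{\sigma+s}h,\qquad v=P_{\sigma-s}g,\qquad F=\langle v,u\rangle=\langle g,P_{2\sigma}h\rangle,\qquad q(s)=\langle\Pi v,E\,\Pi u\rangle .$$
Both $u$ and $v$ are within $\xi^3$ of $U$. Hence $|q(s)-\langle v,Eu\rangle|\le\xi^2$, and it suffices to show that $|q(0)-F|\le3\epsilon(F+\xi)$.

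*Upper bound.* Let $G(t)=\langle g',P_th\rangle$ for any unit vector $g'\ge0$. Lemma 1(i) gives
$$G(t+1)\le G(t)^{t/(t+1)}\le e^{\gamma/2}\big(G(t)+e^{-\gamma t/2}\big),$$
as one sees by distinguishing whether $G(t)\ge e^{-\gamma t/2}$. Thus $r=(P_1u-(1+\gamma)u)_+$ has norm at most $2\xi^3$. The function $u+((1+\gamma)I-P_1)^{-1}r$ satisfies the hypothesis of Lemma 2(b) and is within $2\xi^3/\gamma$ of $u$. It follows that
$$0\le\langle v,Eu\rangle\le(1+\epsilon)F+\xi^2 .$$
If $F\le\xi^{3/2}$, this finishes the proof. Otherwise $2\xi^2\le\epsilon F$, so $|q(s)|\le(1+2\epsilon)F$ for $|s|\le\sigma/2$.

*Lower bound.* We use the Bernstein-type inequality of [19]: if $q$ is a constant plus a real combination of $n$ real exponentials, then
$$|q'(s)|\le\frac{2n-1}{\min(s-s_1,\,s_2-s)}\max_{[s_1,s_2]}|q|\qquad(s_1<s<s_2).$$
Our $q$ has the exponents $\kappa_j-\kappa_k$, so $n\le d^2$. Hence $|q'(s)|\le16d^2F/\sigma$ for $|s|\le\sigma/4$. With $s_0=\epsilon\sigma/(16d^2)=2\ell/(\epsilon^2\gamma)$, we get $|q(s)-q(0)|\le\epsilon F$ for $|s|\le s_0$.

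Since $\log(1/F)\le2\ell$, Lemma 1(ii) provides some $|s|\le s_0$ at which $\zeta=\sqrt{uv}$ satisfies $\mathcal D(\zeta)\le\epsilon^2\gamma F/2$. Here $\|\zeta\|^2=F$. Thus $\|\zeta-\Pi\zeta\|\le\epsilon\sqrt F$, and Lemma 2(a) gives $\|\zeta-E\zeta\|\le2\epsilon\sqrt F$. By the Cauchy–Schwarz inequality,
$$\langle v,Eu\rangle=\sum_i\langle e_i,v\rangle\langle e_i,u\rangle\ge\sum_i\langle e_i,\zeta\rangle^2\ge(1-4\epsilon^2)F .$$
Therefore $q(0)\ge(1-3\epsilon)F$. ∎

### 6.4 Exact correction of the error

We need a backward extrapolation formula for increasing exponentials. Its proof is the classical comparison argument for Descartes systems [18].

**Lemma 4.** *Let $n\ge2$ and $s_*>0$, and let at most $n$ numbers $\Delta_j\ge0$ be given. There are nodes $s_i\in[s_*,n^2s_*]$ and real weights $w_i$ such that $\sum_i|w_i|\le4$ and $\sum_iw_ie^{s_i\Delta_j}=1$ for all $j$.*

*Proof.* We may assume $\Delta_1<\dots<\Delta_n$. Let $s_1<\dots<s_n$ be the extremal points of the Chebyshev polynomial of degree $n-1$ on the interval. By Descartes' rule, a nonzero combination of $k$ real exponentials has at most $k-1$ real zeros, counted with multiplicity. If it has exactly $k-1$, its coefficients alternate strictly in sign.

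Hence there are unique weights with $q(0)=\sum_iw_iq(s_i)$ for all $q$ in the span of the functions $e^{s\Delta_j}$. The zeros of the Lagrange basis functions show that $w_i$ has sign $(-1)^{i-1}$. So $\sum_i|w_i|=q_*(0)$, where $q_*$ is the interpolant with $q_*(s_i)=(-1)^{i-1}$. This interpolant has $n-1$ zeros between the nodes. It is therefore positive on $(-\infty,s_1]$, and its $j$-th coefficient has sign $(-1)^{j-1}$.

Now lower one exponent $\Delta_k$, preserving the order, and let $\tilde q_*$ be the new interpolant. The difference $\tilde q_*-q_*$ has $n+1$ exponents and $n$ zeros, and its $k$-th coefficient has sign $(-1)^{k-1}$. Its first coefficient is therefore positive, and so $\tilde q_*(0)>q_*(0)$.

Lower the exponents successively to $(j-1)\eta$ and let $\eta\to0$. The interpolant tends to the Chebyshev polynomial, whose modulus at $0$ is $\cosh\big((n-1)\log\frac{n+1}{n-1}\big)\le\cosh2<4$. ∎

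Call an operator $Y$ on $U$ *strictly upper* if its entries in the eigenbasis satisfy $Y_{jk}=0$ whenever $\kappa_j\ge\kappa_k$. Call it *strictly lower* if $Y^*$ is strictly upper.

**Lemma 5.** *Let $\sigma\ge\ell/\gamma$ and $\sigma'=4d^6\sigma$. Let $Y$ be an operator on $U$ with $[T_\sigma YT_\sigma]_{2\sigma}\le\beta\le1/240$. Suppose that $\|Y\|\le1/12$ or that $Y$ is strictly lower. Then there is an operator $W$ on $U$ such that $Y'=W(\Pi+Y)-\Pi$ is strictly upper and*
$$[T_{\sigma'}(W-\Pi)]_{\sigma'}\le120\beta,\qquad[T_{\sigma'}Y'T_{\sigma'}]_{2\sigma'}\le130\beta .$$
*If $Y$ is strictly lower, then $Y'=0$.*

*Proof.* Apply Lemma 4 to the nonnegative differences $\kappa_j-\kappa_k$ of the rates in $U$, with $n=d^2$ and $s_*=2\sigma$. The nodes lie in $[2\sigma,L]$, where $L=2d^4\sigma$. Define a linear map on operators on $U$ by
$$\mathcal T(Z)=\sum_iw_i\,T_{-s_i}ZY\,T_{s_i}.$$
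The entry $\mathcal T(Z)_{jk}$ equals $(ZY)_{jk}$ times $\sum_iw_ie^{s_i(\kappa_j-\kappa_k)}$. This factor equals one if $\kappa_j\ge\kappa_k$, and it has modulus at most four otherwise.

If $\|Y\|\le1/12$, then $\mathcal T$ has operator norm at most $1/3$ with respect to the Hilbert–Schmidt norm. If $Y$ is strictly lower, then $\mathcal T$ is nilpotent. In both cases its spectral radius is at most $1/3$, so we can define $W$ by
$$W+\mathcal T(W)=\Pi .$$
Then $Y'=WY-\mathcal T(W)$ is strictly upper. If $Y$ is strictly lower, then so are $W-\Pi=\sum_{k\ge1}(-\mathcal T)^k\Pi$ and $Y'=(W-\Pi)+WY$. Hence $Y'=0$ in that case.

*A finite expansion.* The map $\mathcal T$ acts on a space of dimension $N\le d^2$. Let $\eta_0=1,\eta_1,\dots,\eta_N$ be the elementary symmetric polynomials of its eigenvalues. By the Cayley–Hamilton theorem,
$$(I+\mathcal T)^{-1}=\sum_{k=0}^{N-1}c_k(-\mathcal T)^k,\qquad c_k=\frac{\sum_{j<N-k}\eta_j}{\sum_{j\le N}\eta_j}.$$
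The denominator is $\det(I+\mathcal T)$, which has modulus at least $(2/3)^N$. Also $\sum_{j\ge N-k}|\eta_j|\le2^N3^{k-N}$. Thus $|1-c_k|\le3^k$, and
$$W-\Pi=-\mathcal T(W)=\sum_{k=1}^Nc_{k-1}(-\mathcal T)^k\Pi,\qquad|c_{k-1}|\le3^k.\tag{10}$$

*Domination of each term.* Put $Z_k=T_{(k+1)L}\,(\mathcal T^k\Pi)\,T_{-\sigma}$. Then $Z_0=T_{L-\sigma}$ and
$$Z_{k+1}=\sum_iw_i\,P_{L-s_i}\,Z_k\,(T_\sigma YT_\sigma)\,P_{s_i-2\sigma}.$$
Both outer times are nonnegative, and each summand adds the same total time $L$. By (8) and induction,
$$[Z_k]_{(k+1)L-\sigma}\le(20\beta)^k .$$
Since $(N+1)L\le\sigma'$, equations (8) and (10) give
$$[T_{\sigma'}(W-\Pi)T_{-\sigma}]_{\sigma'-\sigma}\le\sum_{k\ge1}(60\beta)^k\le120\beta\le\tfrac12 .$$
Multiplying on the right by $P_\sigma$ proves the first estimate. For the second, write
$$T_{\sigma'}Y'T_{\sigma'}=T_{\sigma'}(W-\Pi)P_{\sigma'}+(T_{\sigma'}WT_{-\sigma})(T_\sigma YT_\sigma)P_{\sigma'-\sigma}.$$
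By (8), the two terms contribute at most $120\beta$ and $5\cdot\frac32\beta$. ∎

**Lemma 6.** *For every $0<\delta\le1$, there are a time $t$ with $\log(2/\delta)\le t\le Cd^{24}\log(2d/\delta)$ and functions $a_i,b_i\ge0$ such that $\|\sum_{i\le d}a_i\otimes b_i-P_t\|\le\delta$.*

*Proof.* Take $\ell=C_0\log(2d/\delta)$, with $X$ and $\sigma$ as in Lemma 3. Apply Lemma 5 to $X$ with $\beta=4\epsilon$. This gives $W_1$ and a strictly upper $X'$ with $W_1\,\Pi E\Pi=\Pi+X'$.

Apply Lemma 5 again, to the strictly lower operator $X'^*$, at time $\sigma'$ and with $\beta=520\epsilon$. This gives $W_2$ with $(\Pi+X')W_2^*=\Pi$. Hence
$$W_1EW_2^*=\Pi .$$
With $s=16d^{12}\sigma\le Cd^{24}\ell$, we obtain the exact identity
$$T_{2s}=\sum_i(T_sW_1e_i)\otimes(T_sW_2e_i),\qquad\text{where }[T_s(W_j-\Pi)]_s\le\tfrac12\ \text{ for }j=1,2 .$$
For any unit vector $g\ge0$,
$$\langle g,T_sW_je_i\rangle\ge\langle g,P_se_i\rangle-\xi-\tfrac12\big(\langle g,P_se_i\rangle+\xi\big)\ge-2\xi .$$
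So each factor has a negative part of norm at most $2\xi$. By (9), each factor has norm at most two. Replace the factors by their positive parts and put $t=2s$. The distance to $P_t$ is at most $8d\xi+\xi\le\delta$. ∎

### 6.5 Proof of theorem 1

It remains to normalize the factorization. Pointwise rescaling is not sufficient, because sets of very small measure can matter in the operator norm.

**Lemma 7.** *Let $H=\sum_{i\le d}a_i\otimes b_i$ with $a_i,b_i\ge0$, and suppose that $\|H-P_t\|\le\delta\le1$. Then some balanced operator with at most $d$ terms is within $Cd^3\sqrt\delta$ of $P_t$.*

*Proof.* By positivity, $\|a_i\|\|b_i\|\le\|H\|\le2$. Rescale so that $\|a_i\|=\|b_i\|\le\sqrt2$. Discard the terms with $\|b_i\|\le\sqrt\delta$, at a cost of at most $d\delta$.

For each remaining term, choose $c_i>0$ with $\|\min(b_i,c_i)\|=\sqrt\delta$. Put
$$g_i=\min(b_i/c_i,1),\qquad m_i=\langle b_i,g_i\rangle,\qquad\tilde b_i=(b_i-c_i)_+ .$$
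Then $\|b_i-\tilde b_i\|=\sqrt\delta$, $\int\tilde b_i\le m_i$ and $m_i\ge\delta/c_i=\sqrt\delta\,\|g_i\|$.

Order the terms by increasing $m_i$. Let $y_k=\sum_{i\le k}m_ia_i$ and $G_k=\max_{i\le k}g_i$. Since $y_k\le HG_k$ and $P_tG_k\le1$,
$$\|(y_k-1)_+\|\le\delta\|G_k\|\le\sqrt{d\delta}\,m_k .$$
Define $\tilde a_k=(\min(y_k,1)-\min(y_{k-1},1))/m_k\ge0$. Then $0\le m_k(a_k-\tilde a_k)\le(y_k-1)_+$. So $\|a_k-\tilde a_k\|\le\sqrt{d\delta}$ and $\sum_k\tilde a_k\int\tilde b_k\le1$.

Carry out the same construction for $H^*$, and take the pointwise minimum of the two versions of each factor. This gives $H'$ with $H'1\le1$, $H'^*1\le1$ and $\|H'-P_t\|\le\delta_1=Cd^2\sqrt\delta$. We may assume $\delta_1\le\frac12$, since otherwise $1\otimes1$ suffices.

Write $H'$ in the form (3). The deficits $r=1-\sum_i\chi_i$ and $r'=1-\sum_i\psi_i$ are nonnegative, have norm at most $\delta_1$, and have the same integral $1-\sum_i\pi_i$. Hence some $\pi_j\ge1/(2d)$. Replace $\chi_j,\psi_j,\pi_j$ by $\chi_j+r$, $\psi_j+r'$ and $\pi_j+\int r$. The result is balanced. Since $\|\chi_j\|,\|\psi_j\|\le\sqrt{\pi_j}$, it differs from $H'$ by at most $Cd\delta_1$. ∎

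*Proof of Theorem 1.* Apply Lemmas 6 and 7 with accuracy $\delta^2/(Cd^6)$. We obtain $t\le Cd^{24}\log(2d/\delta)$ and a balanced $H$ with $\|H-P_t\|\le\delta/2$. For every $\tau\ge2t$, the RevDMSM $HP_{\tau-2t}H^*$ is within $\delta$ of $P_\tau$, and its memberships do not depend on $\tau$.

The lower bound in (4) is (1). For the upper bound, let $\delta$ be the right-hand side of (4). If $\delta\le1$, use $\log(2d/\delta)\le d\log(2/\delta)$. If $\delta>1$, use the one-state model. ∎

### 6.6 Proof of theorem 2

The operator $P_1$ is Hilbert–Schmidt, so $\varphi_1,\dots,\varphi_d$ exist. Let $V$ be their span and $Q$ the orthogonal projection onto $V$. Put $\ell_*=d\log(2Mt_2)$.

The operator $P_1$ maps $L^1$ to $L^2$, and $L^2$ to $L^\infty$, with norm at most $\sqrt M$. This has three consequences:

- Every $w\in V$ satisfies $\|w\|_\infty\le e\sqrt M\|w\|$.
- Every operator $Y$ on $V$ has a kernel bounded by $e^2M\|Y\|$.
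- For $s\ge2$, the kernel of $P_s-P_sQ$ is bounded by $Me^{2-s}$.

*A lower bound for the density.* Let $p,p'$ be probability densities. Put $g=P_1p/\|P_1p\|$ and $h=P_1p'/\|P_1p'\|$, where both normalizing factors lie in $[1,\sqrt M]$. Then
$$F(s)=\langle g,P_sh\rangle\le\langle p,P_{s+2}\,p'\rangle .$$
The function $q(s)=\langle g,P_sQh\rangle$ satisfies $|F(s)-q(s)|\le e^{-s}$ and $q(s)\ge1/M-e^{-s/t_2}$.

Let $N=\lceil t_2\log(2M)\rceil$. Interpolate $z^N$ at the $d$ points $e^{-\kappa_j}\in[0,1]$ in Newton's form. The $k$-th divided difference is at most $N^k$. So the absolute values of the coefficients of the interpolant sum to at most $\sum_{k<d}(2N)^k\le(2N+1)^d$. Hence, for every $s\ge0$,
$$\frac1{2M}\le q(s+N)\le(2N+1)^d\max_{0\le j<d}|q(s+j)| .$$
The maximum is therefore at least $e^{-C_1\ell_*}$ for an absolute constant $C_1$. Take $s=(C_1+2)\ell_*\ge d$. Then $F(s+j)\ge\frac12e^{-C_1\ell_*}$ for some $j<d$, and Lemma 1(i) gives $F(2s)\ge\frac14e^{-2C_1\ell_*}$.

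This is a lower bound for the transition density at time $2s+2$, and hence at all later times. Together with the kernel bounds above, it yields an absolute constant $C_2$ with the following property:

$(\ast)$ If $s\ge C_2\ell_*$, then every operator on $V$ within $e^{-C_2\ell_*}$ of $P_sQ$ has a nonnegative kernel.

*An invertible factorization.* Let $\delta=e^{-C_3\ell_*}$ with $C_3$ sufficiently large. Take $t,a_i,b_i$ from Lemma 6, with exactly $d$ terms, some possibly zero, and with $\|a_i\|=\|b_i\|\le\sqrt2$.

First add the constant $e\sqrt M\delta$ to each $a_i$. Then add elements of $V$ of norm at most $\delta$, so that the $d\times d$ matrix $(\langle\varphi_j,a_i\rangle)$ has all singular values at least $\delta$. The functions $a_i$ stay nonnegative. Do the same for the $b_i$. On $V$, the operators $\mathsf H=\sum_iQa_i\otimes Qb_i$ and $\Lambda=P_tQ$ now satisfy
$$\|\mathsf H-\Lambda\|\le Cd\sqrt M\,\delta\le\delta^{3/4},\qquad\|\mathsf H^{-1}\|\le\delta^{-2}.$$

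*Removing the error.* Split $V=V_1\oplus V_2$, where the eigenvalues of $\Lambda$ are at least $\delta^{1/2}$ on $V_1$ and smaller on $V_2$. Then $\|\mathsf H_{11}^{-1}\|\le2\delta^{-1/2}$. The block matrices
$$\mathsf L=\begin{pmatrix}I&0\\-\mathsf H_{21}\mathsf H_{11}^{-1}&I\end{pmatrix},\qquad\mathsf R=\begin{pmatrix}I&-\mathsf H_{11}^{-1}\mathsf H_{12}\\0&I\end{pmatrix}$$
are within $2\delta^{1/4}$ of the identity, and $\mathsf L\mathsf H\mathsf R=\mathrm{diag}(\mathsf H_{11},\mathsf D)$. The inverse of the Schur complement $\mathsf D$ is a block of $\mathsf H^{-1}$, so $\|\mathsf D^{-1}\|\le\delta^{-2}$. Put
$$G_1=\Lambda^5\,\mathrm{diag}(\mathsf H_{11}^{-1},\mathsf D^{-1})\,\mathsf L,\qquad G_2=\mathsf R\Lambda .$$
Then $G_1\mathsf HG_2=\Lambda^6$. We have $\|\Lambda_{11}\mathsf H_{11}^{-1}-I\|\le2\delta^{1/4}$, $\|\Lambda_{22}^5\mathsf D^{-1}\|\le\delta^{1/2}$ and $\|\Lambda_{22}^4\|\le\delta^2$. So $G_1$ and $G_2$ are within $C\delta^{1/4}$ of $P_{4t}Q$ and $P_tQ$, respectively.

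Since $t\ge C_3\ell_*$, property $(\ast)$ shows that both have nonnegative kernels. Thus
$$H:=P_{6t}Q=\sum_{i=1}^d(G_1Qa_i)\otimes(G_2^*Qb_i)$$
has nonnegative factors in $V$. As $H$ has rank $d$, the left factors form a basis of $V$ and no right factor vanishes. As $H1=H^*1=1$, it is balanced. Finally, $P_\tau Q=HP_{\tau-12t}H^*$ for all $\tau\ge12t$, and $12t\le Cd^{24}\ell_*$. ∎

### 6.7 Proof of corollaries 3 and 4

*Corollary 3.* Apply Theorem 1 with accuracy $\delta'=\delta/(2t_2)\le\delta(1-\lambda_2(\tau))$. Both $\hat P$ and $P_\tau$ fix the constants. On their orthogonal complement, $0\le P_\tau\le\lambda_2(\tau)$. This gives the form inequalities. Telescoping gives $\|\hat P^k-P_{k\tau}\|\le\delta'\sum_{j\ge0}\lambda_2(\tau)^j\le\delta$. ∎

*Corollary 4.* Let $H$, written as in (3), be the balanced operator from the proof of Theorem 1, with $m\le d$ terms. Choose $c>0$ so that $w=c\,d\mu/d\rho_1\le\delta/2$. For $i\le m$, put
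$$\chi_i'=(1-w)\chi_i,\qquad\pi_i'=\int\chi_i'\,d\mu,\qquad\psi_i'=\psi_i\pi_i'/\pi_i .$$
Add a state with $\chi'_{m+1}=w$ and $\psi'_{m+1}=1-\sum_{i\le m}\psi_i'$. Both new functions lie in $[0,\delta/2]$ and have the same integral.

The resulting operator is balanced. It equals $(1-w)H$ plus a term of norm at most $\delta/2$, so it is within $\delta$ of $H$. Moreover, $\mu=(\boldsymbol\chi'^T\mathbf u)\rho_1$ for $\mathbf u=(0,\dots,0,1/c)^T$. We conclude as in the proof of Theorem 1, after replacing $\delta$ by $\delta/3$. ∎
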